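# Optimal Relay Orderings for Network Beamforming with Individual Power Constraints: The Exact Worst-Case Loss over Independent Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the selection of $K$ out of $N$ amplify-and-forward relays with independent channels and individual power constraints. Each relay computes one deterministic score from its own channel statistics, the $K$ highest scores are selected, and the weights of the selected relays are optimized. We determine exactly the smallest worst-case factor that such a rule can lose in signal-to-noise ratio (SNR) with respect to the best subset, for all $K\ge2$ and $N\ge4K-2$. With second-order statistics, the factor is $2$ for $K=2$ and $\frac14(1+\sqrt{5-4/K})^2$ for $K\ge3$. It increases to the square of the golden ratio, about 4.18 dB. The exact factors are also found for zero-mean channels and for perfect channel knowledge, and they stay below 2.09 dB and 2.15 dB, respectively. All three are attained by explicit scores. In contrast, the classical single-relay scores can lose a factor $K$, and selection by the $l_1$-norm squared semidefinite relaxation has unbounded worst-case loss.**

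***Index Terms*—Multiple relay selection, relay ordering, distributed beamforming, second-order statistics, approximation ratio, test scores.**

## I. INTRODUCTION

In network beamforming, several relays amplify a common message so that their signals combine at the destination. Every active relay adds signaling and synchronization costs, so the size of the cooperating group is often limited. The group must then be chosen, and this choice has a cost of its own if it requires the channel statistics of all the candidates at one node.

When one relay is selected, the cost is small. Each candidate evaluates the SNR that it would deliver, and the best one can be identified by means of timers [1]. When several relays cooperate, the usefulness of a candidate depends on its partners. Jing and Jafarkhani found the optimal weights under perfect channel state information (CSI), and remarked that it is then unclear what a relay selection function should be [2, Sec. 3.2]. For relays that are either silent or at full power, they proposed selection schemes based on relay orderings, which are suboptimal in SNR but achieve full diversity [3].

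Other works fix the size of the group and select it centrally. For arbitrarily correlated channels, Hong *et al.* [4] proved NP-hardness and derived semidefinite methods with worst-case guarantees. In their single-hop setting, for instance, the bound on the approximation ratio lies between $8\ln(5K)$ and $8N\ln(5K)$. Blanco and Nájar [5] considered independent channels with known second-order statistics. They selected the relays by an $l_1$-norm squared semidefinite relaxation and observed nearly optimal performance in simulations.

Selection by individual scores has also been studied in team formation. Kleinberg and Raghu [6] posed the question of how well such *test scores* can do. Sekar, Vojnovic and Yun [7] obtained constant factors for a class of submodular objectives. Their results do not apply to the SNR, which is not submodular: two coherent relays can deliver almost four times the SNR of one.

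The present paper asks how much SNR must be given up, in the model of [5], if every relay has to be scored without any knowledge of the others. For deterministic scores, $K\ge2$ and $N\ge4K-2$, the answer is obtained exactly in three cases: general means and variances, zero-mean channels, and perfect CSI. In each case the loss is bounded by a constant that does not depend on $N$, $K$, the powers or the channel strengths. To our knowledge, no such guarantee was known for any relay ordering. Power control is essential to this result. If the relays can only be switched on or off, every ordering loses a factor of at least $K$ once $N\ge K^2$.

Section II states the problem. Section III presents the orderings and their guarantees. Section IV shows that they are optimal and compares them with earlier rules. Section V concludes, and the proofs are given in the appendices.

*Notation:* Boldface letters denote vectors and matrices. We write $(x)_+=\max\{x,0\}$, $E\{\cdot\}$ for the expectation and $|S|$ for the size of a set. Throughout, $K\ge2$ and $\kappa=(K-1)/K$.

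## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. SNR of a subset of relays

A source with power $P_s$ reaches a destination through $N$ single-antenna relays, with no direct link. Relay $i$ has backward channel $h_i$, forward channel $g_i$ with $E\{|g_i|^2\}>0$, weight $w_i$ and power limit $P_i>0$. All channels and noises are independent. The noise variances are $\sigma_r^2>0$ at the relays and $\sigma_d^2>0$ at the destination. As in [5],

$$
\mathrm{SNR}=\frac{\mathbf w^H\mathbf A\mathbf w}{\mathbf w^H\mathbf B\mathbf w+\sigma_d^2},\qquad |w_i|^2\le q_i=\frac{P_i}{P_sE\{|h_i|^2\}+\sigma_r^2}. \tag{1}
$$

Here $\mathbf A=\mathbf\Lambda+\mathbf v\mathbf v^H$ with $v_i=\sqrt{P_s}E\{h_i\}E\{g_i\}$. The matrices $\mathbf\Lambda$ and $\mathbf B$ are diagonal, with $\Lambda_{ii}=P_sE\{|h_i|^2\}E\{|g_i|^2\}-|v_i|^2$ and $B_{ii}=\sigma_r^2E\{|g_i|^2\}$.

Define the *profile* of relay $i$ as

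$$
(a_i,\lambda_i,b_i)=\left(\frac{|v_i|\sqrt{q_i}}{\sigma_d},\ \frac{\Lambda_{ii}q_i}{\sigma_d^2},\ \frac{B_{ii}q_i}{\sigma_d^2}\right).
$$

Its entries are the coherent amplitude, the incoherent signal power and the noise power that the relay delivers at full gain. It is optimal to align the phase of $w_i$ with that of $v_i$. With $x_i=|w_i|/\sqrt{q_i}$, the best SNR of a subset $S$ is therefore

$$
f(S)=\max_{\mathbf x\in[0,1]^S}\frac{\left(\sum_{i\in S}a_ix_i\right)^2+\sum_{i\in S}\lambda_ix_i^2}{1+\sum_{i\in S}b_ix_i^2}. \tag{2}
$$

The function $f$ is nondecreasing in $S$. A relay with $a_i=\lambda_i=0$ is called *null*, and adding it to a set does not change $f$.

In terms of the hop SNRs $H_i=P_sE\{|h_i|^2\}/\sigma_r^2$ and $G_i=P_iE\{|g_i|^2\}/\sigma_d^2$,

$$
b_i=\frac{G_i}{1+H_i},\qquad a_i^2+\lambda_i=H_ib_i. \tag{3}
$$

The channel means determine how the last sum is split. Hence every profile with $a_i,\lambda_i\ge0$ and $b_i>0$ can occur, whatever the powers and noise variances. Zero-mean channels, such as Rayleigh channels, give the profiles with $a_i=0$. Perfect CSI corresponds to zero channel variances and gives the profiles with $\lambda_i=0$.

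### B. Relay orderings

The optimal value of the selection problem of [5] is $f^\star=\max_{|S|=K}f(S)$. We allow a selected relay to have zero weight, which by continuity does not change the supremum.

A *relay ordering* assigns to each relay a real score. The score is a deterministic function of the relay's index, its own channel statistics and power limit, and the common parameters $N,K,P_s,\sigma_r^2,\sigma_d^2$. The selected set $S$ consists of the $K$ highest scores, with ties broken by index.

The *loss* of the ordering on a class of networks is the supremum of $f^\star/f(S)$ over the networks in the class with $f^\star>0$. The problem is to find an ordering of minimum loss.

## III. THE PROPOSED ORDERINGS

Define

$$
r_K=\frac{1+\sqrt{5-4/K}}2,\qquad \rho_K=\max\{2,r_K^2\}. \tag{4}
$$

Note that $r_K^2=r_K+\kappa$, that $\rho_2=2$, and that $\rho_K=r_K^2$ for $K\ge3$. The relay index is omitted in the formulas for the scores.

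### A. General second-order statistics

Let $\rho=\rho_K$ and $\psi(d)=\min\{d,d/\rho\}$. For a relay that is not null, consider

$$
F(\tau)=\max_{0\le x\le1}\left\{\frac{2ax}{\tau}+\psi\!\left(\frac{\lambda}{\tau^2}-\rho b\right)x^2\right\},\qquad\tau>0. \tag{5}
$$

This function is continuous and nonincreasing, goes from $\infty$ to $0$, and is strictly decreasing where it is positive. The proposed score is the unique solution of $F(\tau)=2/K$. A null relay has score zero. Solving the equation gives

$$
\tau=\begin{cases}
\dfrac{a+\sqrt{a^2+\lambda(\rho b+2/K)}}{\rho b+2/K}&\text{if }\lambda\ge\rho K^2a^2b,\\[3mm]
\sqrt{\dfrac{Ka^2/2+\lambda/\rho}{b}}&\text{if }\lambda\le\rho Ka^2(Kb-2)/4,\\[3mm]
\dfrac{a+\sqrt{a^2+\lambda(b+2/K)/\rho}}{b+2/K}&\text{otherwise.}
\end{cases} \tag{6}
$$

In the first case the argument of $\psi$ is nonnegative and the maximizer in (5) is $x=1$. In the other two the argument is negative, and the maximizers are $x=2\tau/(Ka)$ and $x=1$, respectively.

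*Theorem 1:* In every network of Section II with $N\ge K$, the set selected by (6) satisfies $f^\star\le\rho_Kf(S)$.

*Proof:* See Appendix A.

### B. Zero-mean channels

If all the channels have zero mean, a simpler score gives a smaller loss:

$$
\tau=\sqrt{\frac{\lambda}{r_Kb+1/K}}. \tag{7}
$$

*Theorem 2:* If $a_i=0$ for all $i$ and $N\ge K$, the set selected by (7) satisfies $f^\star\le r_Kf(S)$.

*Proof:* See Appendix B.

### C. Perfect CSI

Let $\mu(z)=\min_{n\in\{0,\dots,K\}}(zn^2+K-n)$. Define $z_K>0$ and $c_K$ by

$$
\bigl(1+(K-1)z_K\bigr)\,\mu(z_K)=K,\qquad c_K=1+(K-1)z_K. \tag{8}
$$

The left side of the first equation increases continuously and strictly from $0$ to $\infty$, so $z_K$ is unique. For example, $c_2=\sqrt2$ and $c_3=3/2$. With $z=z_K$, the proposed score is

$$
\tau=\frac a{\omega(b)},\qquad
\omega(b)=\begin{cases}\dfrac{(1+z)\sqrt{1+b}-(1-z)}{2\sqrt z}&\text{if }b\le\dfrac{4z}{(1-z)^2},\\[3mm]\sqrt b&\text{otherwise.}\end{cases} \tag{9}
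$$

In the second case $\tau^2$ is just the first-hop SNR.

*Theorem 3:* If $\lambda_i=0$ for all $i$ and $N\ge K$, the set selected by (9) satisfies $f^\star\le c_Kf(S)$. Moreover, $c_K<(9+\sqrt{17})/8$, and $c_K$ tends to this value as $K\to\infty$.

*Proof:* See Appendix C.

Theorem 3 holds for each channel realization. Under perfect CSI, it therefore gives $\Pr\{f(S)<t\}\le\Pr\{f^\star<c_Kt\}$ for every threshold $t$ and every fading law, including correlated ones. Likewise, the rate $\frac12\log_2(1+\mathrm{SNR})$ is within $0.36$ bit of that of the best $K$ relays.

### D. Description of the algorithm

**Algorithm 1** Selection by local scores

1. Each relay evaluates (6), (7) or (9), according to the channel model.
2. The $K$ relays with the highest scores are selected.
3. Their weights are computed by the size-$K$ semidefinite program of [5, Sec. III-B] or, with perfect CSI, by the formula of [2].

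Once the constants for the given $K$ are known, Steps 1 and 2 take $O(N)$ operations. Only Step 3 uses the statistics of several relays jointly, and it involves only the $K$ selected ones.

## IV. OPTIMALITY AND COMPARISON WITH OTHER RULES

### A. The minimum loss

*Theorem 4:* Let $N\ge4K-2$. Every relay ordering has loss at least $\rho_K$ with general second-order statistics, at least $r_K$ with zero-mean channels, and at least $c_K$ with perfect CSI. The orderings of Section III therefore have minimum loss in their respective classes.

*Proof:* See Appendix D.

These lower bounds place no restriction on the complexity or the continuity of the score. Table I evaluates them.

**TABLE I:** Minimum loss of a relay ordering for $N\ge4K-2$

| $K$ | Zero mean, $r_K$ | Perfect CSI, $c_K$ | General, $\rho_K$ |
|---|---|---|---|
| 2 | 1.366 | 1.414 | 2 |
| 3 | 1.457 | 1.5 | 2.124 |
| 4 | 1.5 | 1.535 | 2.25 |
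| 8 | 1.561 | 1.590 | 2.436 |
| $\to\infty$ | $\frac{1+\sqrt5}2$ (2.09 dB) | $\frac{9+\sqrt{17}}8$ (2.15 dB) | $\frac{3+\sqrt5}2$ (4.18 dB) |

The golden ratio comes from a conflict between two kinds of relays. The first kind is weak and coherent, and $K$ of them together give SNR $1$. The second is incoherent and limited by its own noise, and it gives SNR $r^2$ however many copies are used. Preferring the first kind can lose a factor $r^2$. Preferring the second can lose $(1+\kappa/r)^2$, because the weak relays could have reinforced a coherent relay of amplitude $r$. The two losses are equal when $r^2=r+\kappa$.

### B. Comparison with other rules

The method of [5] solves

$$
\max_{\mathbf X\succeq0}\ \frac{\mathrm{Tr}\{\mathbf A\mathbf X\}}{\mathrm{Tr}\{\mathbf B\mathbf X\}+\sigma_d^2}\quad\text{s.t.}\quad X_{ii}\le q_i\ \ \forall i,\qquad\sum_{i,j}|X_{ij}|\le\gamma, \tag{10}
$$

and adjusts $\gamma$ until exactly $K$ diagonal entries are nonzero. These entries indicate the selected relays.

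*Theorem 5:*

(i) With perfect CSI and $N\ge4K-2$, each of the single-relay scores $HG/(1+H+G)$, $HG/(H+G)$ and $\min\{H,G\}$ has loss at least $K$.

(ii) Suppose that $x_i$ is restricted to $\{0,1\}$ in (2), both for the selected set and for the optimum. With perfect CSI and $N\ge K^2$, every relay ordering has loss at least $K$.

(iii) For every $L$ there is a zero-mean network with $N=K+1$ and equal power limits in which every $K$-element set $S$ obtained from (10), for any $\gamma$, satisfies $f^\star>Lf(S)$.

*Proof:* See Appendix E.

These statements concern the worst case, and their proofs use strongly unbalanced hops. They do not contradict the good average performance reported in [3] and [5].

## V. CONCLUSIONS

Over independent channels and with power control, one locally computed number per relay is enough to select $K$ relays within 4.18 dB of the best subset. With perfect CSI the gap is below 2.15 dB. For $N\ge4K-2$, no deterministic ordering has a smaller worst-case loss than the proposed ones. Randomized scores, rules that use several scores per relay, and the average loss under specific fading laws have not been treated.

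## APPENDIX A
## PROOF OF THEOREM 1

We begin with a normalization that is also used in Appendices B and C. The scores (6), (7) and (9) vanish only for null relays. If a selected relay has score zero, all the unselected relays are null and $f(S)=f^\star$. Otherwise, note that replacing every $(a_i,\lambda_i)$ by $(a_i/c,\lambda_i/c^2)$ divides all the scores by $c$ and $f$ by $c^2$. We may thus assume that

$$
\tau_i\ge1\ \text{ for }i\in S,\qquad\tau_i\le1\ \text{ for }i\notin S. \tag{11}
$$

Let $O$ be an optimal set of size $K$. Put $T=S\cap O$ and $y=|O\setminus S|/K=|S\setminus O|/K$. If $T\ne\emptyset$, then $y\le\kappa$.

For $s\ge0$ and $t>0$, define

$$
\phi_i(s,t)=\max_{0\le x\le1}\{2sa_ix+(\lambda_i-tb_i)x^2\}\ge0 .
$$

The first lemma combines the usual parametric form of a fractional program [8] with the identity $u^2=\max_{s\ge0}(2su-s^2)$ for $u\ge0$.

*Lemma 1:* For any set $R$, the number $\max_{s\ge0}\{\sum_{i\in R}\phi_i(s,t)-s^2-t\}$ has the same sign as $f(R)-t$.

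*Proof:* Maximizing over $s$ first shows that this number equals

$$
\max_{\mathbf x\in[0,1]^R}\Big\{\Big(\sum a_ix_i\Big)^2+\sum\lambda_ix_i^2-t\Big(1+\sum b_ix_i^2\Big)\Big\}.
$$

The claim follows from (2). ∎

*Lemma 2:* With the score (6) and the normalization (11), for all $s\ge0$,

$$
\phi_i(s,t)\ge\tfrac2K\min\{1,s^2/t\}\qquad\text{if }i\in S,\ 1\le t\le\rho, \tag{12}
$$

$$
\phi_i(s,t)\le\tfrac2K\max\{1,s,s^2/t\}\qquad\text{if }i\notin S,\ t\ge\rho. \tag{13}
$$

*Proof:* Drop the index. Put $e=\psi(\lambda-\rho b)$ and $\ell(x)=2ax+ex^2$, so that $F(1)=\max_{[0,1]}\ell$. By (11), this maximum is at least $2/K$ if $i\in S$ and at most $2/K$ otherwise.

Let $i\in S$ and $1\le t\le\rho$. If $e\ge0$, then $\lambda-tb\ge\lambda-\rho b=e$. If $e<0$, then $\lambda-tb\ge t\lambda/\rho-tb=te$. So $\lambda-tb\ge\eta e$ for some $\eta\in\{1,t\}$. Let $x$ maximize $\ell$ and put $\delta=\min\{1,s/\eta\}$. Evaluating at $\delta x$ and using $s\ge\eta\delta$,

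$$
\phi(s,t)\ge2sa\delta x+\eta e\delta^2x^2\ge\eta\delta^2\ell(x)\ge\tfrac2K\min\{\eta,s^2/\eta\}.
$$

Since $1\le\eta\le t$, this gives (12).

Now let $i\notin S$ and $t\ge\rho$, and fix $x\in[0,1]$. If $e\ge0$, then $\lambda-tb\le e$, and $2sax+ex^2\le\max\{1,s\}\,\ell(x)$. If $e<0$, then $\lambda-tb\le t\lambda/\rho-tb=te$. In this case $2sax+tex^2$ is at most $s\,\ell(x)$ when $s\le t$, and it equals $(s^2/t)\,\ell(tx/s)$ when $s>t$. This proves (13). ∎

From now on let $t=f(S)$. By (12), $\sum_{i\in S}\phi_i(1,1)\ge2$, so Lemma 1 gives $t\ge1$. Define

$$
\Phi(s)=\sum_{i\in T}\phi_i(s,t),\qquad\Psi(s)=\sum_{i\in T}\phi_i(s,\rho t).
$$

By Lemma 1, and by (13) at the level $\rho t\ge\rho$, the bound $f(O)\le\rho t$ will follow from

$$
\Psi(s)+2y\max\left\{1,\ s,\ \frac{s^2}{\rho t}\right\}\le s^2+\rho t\qquad\forall s\ge0. \tag{14}
$$

For $1\le c\le\rho$ we have $\lambda_i-\rho tb_i\le c(\lambda_i-tb_i)$, and hence $\Psi(cs)\le c\,\Phi(s)$. Treat the three terms of the maximum separately, replacing $s$ by $cs$ with $c=1$, $\sqrt\rho$ and $\rho$, respectively. It then suffices to prove that, for all $s\ge0$,

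$$
\Phi(s)+2y\le s^2+\rho t, \tag{15a}
$$

$$
\Phi(s)+2ys\le\sqrt\rho\,(s^2+t), \tag{15b}
$$

$$
\Phi(s)+2ys^2/t\le\rho s^2+t. \tag{15c}
$$

*Case 1: $t>\rho$.* Since $T\subseteq S$, Lemma 1 gives $\Phi(s)\le s^2+t$. Also $2y\le2\le(\rho-1)t$, which proves (15a) and (15c).

If $T=\emptyset$, then $\Phi=0$, and (15b) follows from $2s\le s^2+1$. Otherwise $y\le\kappa=r_K^2-r_K\le\rho-\sqrt\rho$, and

$$
2ys\le\frac y{\sqrt t}(s^2+t)\le(\sqrt\rho-1)(s^2+t).
$$

This proves (15b).

*Case 2: $1\le t\le\rho$.* Apply Lemma 1 to $S$ and (12) to the relays of $S\setminus O$. This gives

$$
\Phi(s)+2y\min\{1,s^2/t\}\le s^2+t. \tag{16}
$$

In particular, $\Phi(\sqrt t)\le2t-2y$. Inequality (16) directly implies (15a) for $s\ge\sqrt t$ and (15c) for $s\le\sqrt t$.

For $s\le\sqrt t$, the monotonicity of $\Phi$ gives $\Phi(s)+2y\le2t\le\rho t$, which completes (15a). Next, replacing $x$ by $x/c$ shows that $\phi_i(cs,t)\le c^2\phi_i(s,t)$ for $c\ge1$. For $s\ge\sqrt t$ we thus have $\Phi(s)\le(s^2/t)(2t-2y)$. Hence $\Phi(s)+2ys^2/t\le2s^2\le\rho s^2$, which completes (15c).

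Finally, every real $u$ satisfies $2u\le(\sqrt2-1)(u^2+1)+2$, since the difference is $(\sqrt2-1)(u-\sqrt2-1)^2$. For $s>0$, use this once with $u=s$, and once with $u=t/s$ after multiplying by $s^2/t$. As $t\ge1$, the two results give

$$
2s\le(\sqrt2-1)(s^2+t)+2\min\{1,s^2/t\},
$$

which also holds for $s=0$. Multiplying by $y\le1$ and using (16), we obtain $\Phi(s)+2ys\le\sqrt2(s^2+t)$. Since $\rho\ge2$, this proves (15b) and the theorem. ∎

## APPENDIX B
## PROOF OF THEOREM 2

Write $r=r_K$. By (11), $\lambda_i-rb_i\ge1/K$ for $i\in S$ and $\lambda_i-rb_i\le1/K$ otherwise. Since all $a_i$ vanish, Lemma 1 says that $f(R)-t$ has the sign of $\sum_{i\in R}(\lambda_i-tb_i)_+-t$.

Let $t=f(S)$. Then $t\ge1$, because $\sum_{i\in S}(\lambda_i-b_i)_+\ge1$. We must show that

$$
\Sigma=\sum_{i\in O}(\lambda_i-rtb_i)_+\le rt.
$$

Every relay of $O\setminus S$ contributes at most $1/K$ to $\Sigma$.

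If $t\le r$, every relay of $S\setminus O$ has $\lambda_i-tb_i\ge1/K$. Hence $\Sigma\le\sum_{i\in S}(\lambda_i-tb_i)_+=t$.

If $t>r$ and $T=\emptyset$, then $\Sigma\le1$. If $t>r$ and $T\neq\emptyset$, then $\Sigma\le t+\kappa=t+r(r-1)\le rt$. ∎

## APPENDIX C
## PROOF OF THEOREM 3

*The constant.* Write $z=z_K$ and $\nu=Kz$. The ratio $\mu(z)/K$ is the minimum of

$$
\nu u^2+1-u=1-\frac1{4\nu}+\nu\Big(u-\frac1{2\nu}\Big)^2
$$

over $u\in\{0,1/K,\dots,1\}$. So (8) implies $(1+\kappa\nu)(1-1/(4\nu))\le1$, that is, $\kappa(4\nu^2-\nu)\le1$. As $\kappa\ge1/2$, we get $\nu<1$, so $z<1/K$. For $\zeta=\kappa\nu=c_K-1$, the same inequality gives $4\zeta^2\le\kappa(\zeta+1)<\zeta+1$. Hence $c_K<(9+\sqrt{17})/8$.

Taking $u=1$ shows that $1\le(1+\nu)\nu$, so $\nu>1/2$. The point $1/(2\nu)$ is then within $1/(2K)$ of the grid. Every limit point of $\nu$ as $K\to\infty$ therefore satisfies $(1+\nu)(1-1/(4\nu))=1$, and so equals $(1+\sqrt{17})/8$. This gives the limit of $c_K$.

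*The guarantee.* We use a dual form of the power control solution of [2].

*Lemma 3:* If all $\lambda_i$ vanish, then

$$
f(R)=\min_{0\le p_i\le a_i}\Big\{\Big(\sum_{i\in R}p_i\Big)^2+\sum_{i\in R}\frac{(a_i-p_i)^2}{b_i}\Big\}. \tag{17}
$$

*Proof:* For feasible $\mathbf x$ and $\mathbf p$, we have $\sum a_ix_i\le\sum p_i+\sum(a_i-p_i)x_i$. The Cauchy–Schwarz inequality then shows that $f(R)$ is at most the expression in braces.

Equality is trivial if all $a_i=0$. Otherwise, let $\theta>0$ solve $\theta=\sum(a_i-b_i\theta)_+$. Take $p_i=(a_i-b_i\theta)_+$ and $x_i=(a_i-p_i)/(b_i\theta)\in[0,1]$. Since $x_i=1$ whenever $p_i>0$, we get $\sum a_ix_i=\theta(1+\sum b_ix_i^2)$. The ratio in (2) and the expression in braces both equal $\theta^2(1+\sum b_ix_i^2)$. ∎

Put $m(u)=(1-u)(1+zu)$. The function in (9) satisfies

$$
\omega(b)=\max_{0\le u\le1}\left\{u\sqrt z+\sqrt{b\,m(u)}\right\}. \tag{18}
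$$

Indeed, $m(u)=z[D^2-(u+D-1)^2]$ with $D=(1+z)/(2z)$. The expression in (18) is thus concave, and it is stationary at $u+D-1=D/\sqrt{1+b}$. This point lies in $[0,1]$ exactly when $b\le4z/(1-z)^2$, and otherwise the maximum is at $u=0$. Substitution gives (9).

Let $(p_i)_{i\in S}$ attain (17) for $S$, and put $u_i=\min\{1,p_i/\sqrt z\}$. From $a_i\ge\omega(b_i)$, (18) and $m(1)=0$,

$$
p_i\ge u_i\sqrt z,\qquad(a_i-p_i)^2/b_i\ge m(u_i)\qquad(i\in S). \tag{19}
$$

For $i\in O\setminus S$, let $u_i$ attain (18) for $b_i$, and put $p_i=\min\{a_i,u_i\sqrt z\}$. From $a_i\le\omega(b_i)$,

$$
p_i\le u_i\sqrt z,\qquad(a_i-p_i)^2/b_i\le m(u_i)\qquad(i\in O\setminus S). \tag{20}
$$

Define

$$
\alpha=\sum_{i\in T}(p_i-u_i\sqrt z)\ge0,\qquad\beta=\sum_{i\in T}\Big[\frac{(a_i-p_i)^2}{b_i}-m(u_i)\Big]\ge0,
$$

$$
Q(n)=(\alpha+n\sqrt z)^2+K-n+\beta .
$$

Let $\xi_i$, $i\in S\cup O$, be independent Bernoulli variables with means $u_i$, and let $n_R=\sum_{i\in R}\xi_i$. Since $m(u)=1-u+zu(1-u)$, for $R\in\{S,O\}$ we have

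$$
E\{Q(n_R)\}=\Big(\alpha+\sqrt z\sum_{i\in R}u_i\Big)^2+\sum_{i\in R}m(u_i)+\beta .
$$

By (17), (19) and (20), $f(S)\ge E\{Q(n_S)\}$ and $f(O)\le E\{Q(n_O)\}$. It remains to prove that $Q(n_O)\le c_KQ(n_S)$ for every outcome.

Suppose first that $\alpha=0$ or $n_O\le n_S$. Write

$$
Q(n)=(\alpha^2+2\alpha n\sqrt z+\beta)+(zn^2+K-n).
$$

The first bracket is nonnegative and is no larger at $n_O$ than at $n_S$. For the second, $z<1/K$ and (8) give

$$
zn_O^2+K-n_O\le K=c_K\,\mu(z)\le c_K(zn_S^2+K-n_S).
$$

Suppose now that $\alpha>0$ and $j=n_O-n_S>0$. Then $T\ne\emptyset$, so $j\le|O\setminus S|\le K-1$. With $d=\alpha+n_S\sqrt z$, the Cauchy–Schwarz inequality gives

$$
(d+j\sqrt z)^2\le(1+jz)(d^2+j)\le c_K(d^2+j).
$$

Therefore $Q(n_O)\le c_K(d^2+j+K-n_O+\beta)=c_KQ(n_S)$. ∎

## APPENDIX D
## PROOF OF THEOREM 4

Fix an ordering. For each index and profile, fix channel statistics in the relevant class that realize the profile.

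Say that a profile $U$ *precedes* a profile $V$ if there are disjoint sets $I,J$ of $K$ indices each, such that every relay of $I$ with profile $U$ ranks above every relay of $J$ with profile $V$. Because the scores are local, this does not depend on the other relays.

Of any two profiles, one precedes the other. To see this, give $U$ to $2K-1$ indices and $V$ to $2K-1$ others, and compare the $K$th ranked members of the two groups. The top $K$ of the winning group rank above the bottom $K$ of the other.

In the networks below, copies of the two profiles are placed on the corresponding sets $I$ and $J$. A further index is available, since $4K-2>2K$. All unspecified relays are null. Each bound follows by letting $\varepsilon\to0$.

*1) The bounds $r_K$ and $r_K^2$.* Write $r=r_K$ and use the following profiles.

| Class | $U$ | $V$ | $W$ | $L$ |
|---|---|---|---|---|
| Zero mean | $(0,1/K,\varepsilon)$ | $(0,r/\varepsilon,1/\varepsilon)$ | $(0,r,\varepsilon)$ | $r$ |
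| General | $(1/K,0,\varepsilon)$ | $(0,r^2/\varepsilon,1/\varepsilon)$ | $(r,0,\varepsilon)$ | $r^2$ |

If $U$ precedes $V$, take $K$ copies of each. No copy of $V$ is selected, so $f(S)\le1$. One copy of $V$ gives $f^\star\ge L/(1+\varepsilon)$.

If $V$ precedes $U$, take $K$ copies of each and one copy of $W$. No copy of $U$ is selected. The numerator in (2) is then at most $L(1+\sum x_i^2/\varepsilon)$, where the sum runs over the selected copies of $V$. Thus $f(S)\le L$. Since $r+\kappa=r^2$, using $W$ and $K-1$ copies of $U$ at full power gives $f^\star\ge L^2/(1+K\varepsilon)$.

In both cases the loss is at least $L/(1+K\varepsilon)$.

*2) The bound $2$ for $K=2$ in the general class.* Take $U=(0,1,\varepsilon)$ and $V=(\varepsilon^{-1/2},0,1/\varepsilon)$. By (2), one copy of each gives $f\le1$, whereas two copies of either give $f\ge2/(1+2\varepsilon)$. Take one copy of the preceding profile and two copies of the other. The selected set contains at most one copy of each, so the loss is at least $2/(1+2\varepsilon)$. Together with part 1, this gives $\rho_K$.

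*3) The bound $c_K$.* For $0<z\le1$, take

$$
U=(\sqrt z,0,\varepsilon),\qquad V=(\varepsilon^{-1/2},0,1/\varepsilon),\qquad W=(1/\sqrt z,0,\varepsilon). \tag{21}
$$

We bound $f(S)$ by (17), with $p_i=0$ for the copies of $V$ and $p_i=a_i$ for the other relays.

If $V$ precedes $U$, take $K$ copies of each and one copy of $W$. No copy of $U$ is selected, so

$$
f(S)\le\max\{1/z+K-1,\ K\}=\frac{1+(K-1)z}z .
$$

Using $W$ and $K-1$ copies of $U$ gives $f^\star\ge(1+(K-1)z)^2/(z(1+K\varepsilon))$. Hence

$$
\text{loss}\ \ge\ \frac{1+(K-1)z}{1+K\varepsilon}. \tag{22}
$$

If $U$ precedes $V$, let $n$ attain $\mu(z)$, and take $n$ copies of $U$ and $K$ copies of $V$. At most $K-n$ copies of $V$ are selected, so $f(S)\le zn^2+K-n=\mu(z)$. The $K$ copies of $V$ give $f^\star\ge K^2/(K+\varepsilon)$.

For $z=z_K$, both bounds on the loss tend to $c_K$ by (8). ∎

## APPENDIX E
## PROOF OF THEOREM 5

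(i) Use the profiles (21) with $z<1$. By (3), the hop SNRs $(H,G)$ are $(z/\varepsilon,\ z+\varepsilon)$ for $U$ and $(1,\ 2/\varepsilon)$ for $V$. As $\varepsilon\to0$, each of the three scores tends to $z$ on $U$ and to $1$ on $V$. So $V$ precedes $U$ for small $\varepsilon$, and (22) applies. Let $\varepsilon\to0$ and then $z\to1$.

(ii) Let $M>1$. Form $K$ disjoint groups of $K$ indices, and give group $j$ the profile $(M^j,0,M^{2j})$, for $j=1,\dots,K$. Call the highest ranked member of a group its leader. Keep the whole group whose leader ranks lowest, keep the other $K-1$ leaders, and make every other relay null.

The selected set contains at most one non-null relay from each group. Consider any nonempty collection of these relays at full power, and let $j$ be its largest group number. Its SNR is at most

$$
\frac{(M+\dots+M^j)^2}{M^{2j}}\le\Big(\frac M{M-1}\Big)^2.
$$

The complete group gives an SNR of at least $K^2M^2/(1+KM^2)$. The ratio of the two bounds tends to $K$ as $M\to\infty$.

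(iii) Let all powers and noise variances equal $1$, let all channel means vanish, and let $M>1$. Relays $1,\dots,K$ have $E\{|h_i|^2\}=M^3$ and $E\{|g_i|^2\}=1$. Relay $N=K+1$ has $E\{|h_N|^2\}=E\{|g_N|^2\}=M$. Then

$$
\mathbf A=\mathrm{diag}(M^3,\dots,M^3,M^2),\qquad\mathbf B=\mathrm{diag}(1,\dots,1,M),
$$

and $q_i=q=1/(M^3+1)$ for $i\le K$.

Deleting the off-diagonal entries of a solution of (10) preserves its feasibility, its value and its diagonal. So assume that $\mathbf X$ is diagonal. Suppose that $X_{NN}>0$ and $X_{ii}<q$ for some $i\le K$. Moving a small amount from $X_{NN}$ to $X_{ii}$ increases the numerator and decreases the denominator, which contradicts optimality. Thus relay $N$ is active only when all the others are at their limits.

The only $K$-element set that (10) can produce is therefore $S=\{1,\dots,K\}$. It is produced whenever $(K-1)q<\gamma\le Kq$, since then $X_{NN}=0$ and the objective increases with the trace of $\mathbf X$. Finally, $f(S)\le KM^3q<K$, whereas relay $N$ alone gives $f^\star\ge M^2/(2M+1)$. Let $M\to\infty$. ∎
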